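# Groupwise Information-Directed Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When several groups of users share a bandit learner, an action taken for one group can inform all the others, but only that group pays for it. The best possible regret of the worst-off group is known, up to logarithmic factors, for independent arms with stochastic rewards (Blanchard and Goyal, 2025). We determine it for linear rewards, and more generally for every symmetric convex reward class, in both stochastic and adversarial environments. For any finite action sets, arrival rates and horizon, we characterize the entire set of achievable per-group regret guarantees up to logarithmic factors, and attain it by convex programming. When one user arrives per round, the stochastic and adversarial sets agree up to these factors. The main tool is a variant of contextual information-directed sampling that pools information over all groups but measures regret in a single hidden one.

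## 1 Introduction

A recommender system or a clinical trial often serves groups whose available actions differ but overlap. Since observations are shared, the learner can decide which group bears the cost of exploration. Minimizing total regret may put most of that cost on one group (Jung et al., 2020; Baek and Farias, 2021).

Blanchard and Goyal (2025) therefore study the largest regret over groups. They give an algorithm that is nearly minimax optimal for every pattern of overlap, assuming independent arms and i.i.d. rewards. To our knowledge, the problem has remained open for linear rewards, and for adversarial rewards even with independent arms. In the linear case, a group can help others by playing actions that none of them has. In the adversarial case, the group that can explore most cheaply may change in every round.

We settle both cases using the central idea of contextual information-directed sampling (IDS) (Hao, Lattimore and Qin, 2022): choose the actions of all contexts jointly, and credit each context for the information it supplies to the others.

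**Contributions.** Let $n$ be the horizon and $k$ the number of group-action pairs.

- We introduce a design condition, *sustainability*, and prove that the regret guarantees of every policy satisfy it up to a factor of 8 (Theorem 5.2).
- We propose *groupwise IDS*. Against adaptive adversaries, it matches any achievable vector of per-group guarantees within a factor $O(\sqrt{\log(kn)\log n})$ (Theorem 5.4). It needs the proportions of that vector but not its scale.
- With one arrival per round, we show that every guarantee achievable for stochastic rewards is achievable for adversarial rewards, within the same factor (Corollary 5.5).
- For stochastic rewards, a phased algorithm is within $O(\sqrt{\log(kn)})$ of every achievable guarantee, for any number of arrivals per round (Theorem 6.1).

None of these factors depends on the dimension, and there is no burn-in period.

## 2 Related works

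**Sharing exploration.** Raghavan et al. (2018) and Jung et al. (2020) showed that groups can harm or free-ride on each other. Baek and Farias (2021) divide the asymptotic $\log n$ regret by Nash bargaining. Blanchard and Goyal (2025) is the closest work. It also gives instance-dependent guarantees, which we do not extend. Work on cooperative adversarial bandits gives all agents the same arms and studies communication (Cesa-Bianchi et al., 2016; Bar-On and Mansour, 2019). Barnea et al. (2026) consider strategic agents. Table 1 gives a comparison.

*Table 1. Guarantees for groups that share observations.*

| | Reward class | Environment | Action sets | Guarantee |
|---|---|---|---|---|
| Bar-On and Mansour (2019) | independent arms | adversarial | common | individual regret |
| Hao et al. (2022) | graph feedback, sparse linear | Bayesian | arbitrary | total regret |
| Blanchard and Goyal (2025) | independent arms | stochastic | arbitrary | near-optimal largest regret |
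| This paper | any symmetric convex class | stochastic or adversarial | arbitrary | every achievable regret vector, up to logarithms |

**Information ratios.** IDS is due to Russo and Van Roy (2018), and its contextual form first appeared in Kirschner et al. (2020). We turn a ratio bound into an algorithm through exploration by optimization (Lattimore and Szepesvári, 2020b; Lattimore and György, 2021), in a high-probability form similar to that of Foster et al. (2022). The latter work relates adversarial regret for a single objective to the decision-estimation coefficient (DEC) of the convex hull of the model class. In that language, our Lemma 5.3 passes from a constrained condition (Foster et al., 2023) to an offset condition (Foster et al., 2021), for all groups at once and without a regularity assumption. Kocák and Carpentier (2023) obtained a characterization at every horizon for one learner with graph feedback.

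**Other tools.** Weighting the coordinates of a vector objective goes back to Blackwell (1956); see Lee et al. (2022) for exponential weights. Lemma A.2 is a form of Donoho's (1994) duality between moduli of continuity and linear estimators. Section 6 combines experimental design (Wagenmaker et al., 2021) with a gap induction in the style of Agarwal et al. (2014).

## 3 Problem Setting

There are $M$ groups, and group $g$ has a finite nonempty action set $\mathcal A_g$. We label actions by their group, so these sets are disjoint. Let $\mathcal A$ be their union, $k=|\mathcal A|$, and $g(a)$ the group of $a$. Mean rewards belong to a known compact convex set
$$\Theta\subseteq[-1,1]^{\mathcal A},\qquad \Theta=-\Theta .$$
An arm shared by several groups corresponds to coordinates that are equal throughout $\Theta$. Linear bandits correspond to $\Theta=\{(\langle\phi_a,\vartheta\rangle)_a:\vartheta\in\mathcal K\}$ for a symmetric convex body $\mathcal K$. Bounded Lipschitz classes and kernel balls are also included. Independent arms with means in $[0,1]$ are included after subtracting $1/2$.

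There are $n\ge2$ rounds, each with $B$ slots. In round $t$, the learner chooses, possibly at random, a *design* $\pi_t=(\pi_{t,g})_g$ consisting of one distribution on each $\mathcal A_g$. The environment then chooses $\theta_t\in\Theta$. Independently in each slot $i$, a group $g$ is drawn from a known distribution $\xi_i$, plays $A_{t,i}\sim\pi_{t,g}$, and receives
$$Y_{t,i}=\theta_t(A_{t,i})+\text{standard Gaussian noise}.$$
The learner sees all actions and rewards at the end of the round. Our upper bounds only need the noise to be 1-sub-Gaussian.

The case $B=1$ is the usual contextual protocol. The case $B=M$, with slot $g$ reserved for group $g$, is the *simultaneous* protocol.

Let $w_g=\sum_i\xi_i(g)>0$ be the arrival rate of group $g$, and write $\theta(\pi_g)=\sum_{a\in\mathcal A_g}\pi_g(a)\theta(a)$. The regret of group $g$ is
$$\mathrm{Reg}_g=w_g\max_{a\in\mathcal A_g}\sum_{t=1}^n\big(\theta_t(a)-\theta_t(\pi_{t,g})\big).$$
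For a sequence $(\theta_t)$ fixed in advance, $\mathbb E[\mathrm{Reg}_g]$ is the usual expected regret of that group.

An environment is *stochastic* if $\theta_t$ is constant. An *adversarial* environment may use the past and $\pi_t$. A profile $\varepsilon\in(0,\infty)^M$ is stochastically, or adversarially, *achievable* if some policy guarantees
$$\mathbb E[\mathrm{Reg}_g]\le nw_g\varepsilon_g\quad\text{for all }g$$
in every environment of that kind. The *min-max regrets* $R^*_{\rm sto}$ and $R^*_{\rm adv}$ are the infima of those $R$ for which $\varepsilon_g=R/(nw_g)$ is achievable.

**Notations.** Gaps are $\Delta_\theta(a)=\max_{a'\in\mathcal A_{g(a)}}\theta(a')-\theta(a)$, and $\Delta_\theta(\pi_g)$ is their average under $\pi_g$. Let $D_g=\max_{\theta\in\Theta}\max_{a\in\mathcal A_g}\Delta_\theta(a)$. We assume that some $D_g$ is positive, so $k\ge2$. The expected number of pulls of $a$ in a round is $p_\pi(a)=w_{g(a)}\pi_{g(a)}(a)$. Put
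$$\|z\|_\pi^2=\sum_a p_\pi(a)z(a)^2,\qquad v_\pi(u)=\sum_a\frac{u(a)^2}{p_\pi(a)},\qquad \|u\|_\Theta=\max_{\theta\in\Theta}\langle u,\theta\rangle,$$
with $0/0=0$. For a confidence level $\delta\in(0,1)$, let
$$H=\log(8k^2n/\delta),\qquad \alpha=H/n,\qquad L=\lceil\log_2\sqrt n\rceil .$$
Note that $H\ge\max(4,L)$.

## 4 Contextual IDS versus Groupwise IDS

### 4.1 Contextual IDS

Hao et al. (2022) choose a design by minimizing a ratio. Its numerator is a power of the regret averaged over contexts, less an offset. Its denominator is the information gain averaged over contexts. This pooled denominator makes one context explore for another.

Two features prevent a direct application. The numerator controls only total regret. Moreover, the learning target is the whole optimal policy, whose entropy can be $\sum_g\log|\mathcal A_g|$. A bound involving this entropy may lose a power of $M$.

### 4.2 Groupwise IDS

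We keep the pooled denominator and take the learning target to be one element $a\in\mathcal A$. It names the group that will fare worst and the action that this group should have played. Its entropy is at most $\log k$.

The input is a vector $b\in(0,\infty)^M$ of desired proportions for $\varepsilon$, normalized so that
$$\max_g D_g/b_g=1 .$$
For the min-max objective, take $b_g\propto1/w_g$. For a rate $\eta>0$, define
$$r_a^\eta(\pi,\theta)=\frac{\eta}{b_{g(a)}}\big(\theta(a)-\theta(\pi_{g(a)})\big).$$

**Definition 4.1 (Groupwise ratio condition).** A rate $\eta$ satisfies the ratio condition if, for every $\bar\theta\in\Theta$, there is a design $\pi$ such that
$$r_a^\eta(\pi,\bar\theta+z)\le\frac\alpha9+\frac{\|z\|_\pi^2}{36}\qquad\text{for all }a\in\mathcal A,\ z\in2\Theta. \tag{1}$$

The left side is the regret of one group. The quantity $\|z\|_\pi^2/2$ is the relative entropy between the observations of *all* groups under $\bar\theta+z$ and under $\bar\theta$. Thus (1) is a linearized information ratio bound: $\text{regret}^2\le\Gamma I$ implies $\eta\cdot\text{regret}\le9\eta^2\Gamma+I/36$.

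The algorithm keeps weights $q$ on the possible targets and updates them by scores. For a vector $u$ with $|u|\le p_{\pi_t}$ coordinatewise, let
$$S_t(u)=\sum_{i=1}^B\frac{u(A_{t,i})}{p_{\pi_t}(A_{t,i})}Y_{t,i}.$$
This is an unbiased estimate of $\langle u,\theta_t\rangle$. Each target $a$ is assigned a constant $c_a\in\mathbb R$ and a vector $u_a\in\mathbb R^{\mathcal A}$. Call $(\pi,c,u)$ *feasible* if, for all $a$,
$$|u_a|\le p_\pi,\qquad s_a:=|c_a|+\|u_a\|_\Theta+3v_\pi(u_a)\le1 .$$
Define
$$\begin{aligned}\Psi_{q,\eta}(\pi,c,u)={}&\max_{a\in\mathcal A,\ \theta\in\Theta}\Big\{r_a^\eta(\pi,\theta)-c_a-\langle u_a,\theta\rangle+3v_\pi(u_a)\Big\}\\&+\max_{\bar\theta\in\Theta}\sum_aq(a)\Big\{c_a+\langle u_a,\bar\theta\rangle+3v_\pi(u_a)+s_a^2\Big\}.\end{aligned}\tag{2}$$
The first line bounds the regret against a target that its score fails to record. The second bounds the growth of the total weight.

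**Algorithm 1 (Groupwise IDS).** Start with $\eta=1$ and uniform $q$. In each round:

1. Find a feasible $(\pi,c,u)$ that minimizes (2) to within $\alpha/2$. If its value exceeds $\alpha$, halve $\eta$, reset $q$ to uniform, and repeat this step.
2. Play $\pi_t=\pi$.
3. Multiply each $q(a)$ by $\exp(c_a+S_t(u_a))$ and normalize.

Step 1 terminates, because zero scores give a value of at most $\eta$.

### 4.3 Why can total regret mislead?

Consider the simultaneous protocol with arms $0,\dots,K$, where $K\ge2$ and the means are arbitrary in $[-1,1]$. Group 1 can use arms $1,\dots,K$. Each of $m$ *helper* groups can use all arms. Let $\theta^0$ give mean $1/2$ to arm 0 and mean zero to the rest.

**Proposition 4.2.**

(a) If the expected regrets of the helpers under $\theta^0$ sum to $T$, then the worst-case stochastic regret of group 1 is at least $\frac n8\min\{1,\sqrt{K/(n+2T)}\}$.

(b) Let $\rho=\min\{n,\sqrt{Kn},(Kn^2/m)^{1/3}\}$. Up to logarithmic factors, $R^*_{\rm sto}$ is $1+\rho$ and $R^*_{\rm adv}$ is $\sqrt n+\rho$.

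Appendix C.2 gives the proof. Take $K=2$ and $m=n$. A total regret of $\tilde O(n)$ is the usual order for $n^2$ pulls, and it forces regret $\tilde\Omega(\sqrt n)$ on group 1. Yet every group can be guaranteed $\tilde O(n^{1/3})$. To achieve this, the helpers must keep playing arms that they know to be bad for themselves.

### 4.4 Generic regret bound for groupwise IDS

**Theorem 4.3.** Suppose that $H\le n$ and that some $\eta^*\le\sqrt\alpha/144$ satisfies the ratio condition. In every environment, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}_g\le 12Hw_gb_g/\eta^*\qquad\text{for all }g.$$

The proof is in Appendix A. It remains to find the largest rate for which the ratio condition holds.

## 5 Adversarial Grouped Bandits

For two actions of the same group, let
$$\omega_\pi(a,a')=\max\{z(a)-z(a'):z\in\Theta,\ n\|z\|_\pi^2\le1\}.$$
This measures the uncertainty about their difference after $n$ rounds of $\pi$. Dividing $z$ by $\max\{2,\sqrt n\|z\|_\pi\}$ shows that
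$$|z(a)-z(a')|\le\omega_\pi(a,a')\big(2+\sqrt n\|z\|_\pi\big)\qquad\text{for all }z\in2\Theta. \tag{3}$$

**Definition 5.1 (Sustainability).** A profile $\varepsilon$ is *sustainable* if every $\theta\in\Theta$ has a design $\pi$, called a *witness*, such that for all $g$ and $a,a'\in\mathcal A_g$,
$$\Delta_\theta(\pi_g)\le\varepsilon_g,\qquad \omega_\pi(a,a')\le\Delta_\theta(a)+\Delta_\theta(a')+\varepsilon_g. \tag{4}$$

In words, each group stays within its budget, and the pooled data suffice to check every group's choice. Increasing a sustainable profile keeps it sustainable.

### 5.1 Lower bound for every policy

**Theorem 5.2.** If $\varepsilon$ is stochastically achievable, then $8\varepsilon$ is sustainable and $8\varepsilon_g\ge D_g/n$ for all $g$. If $\varepsilon$ is adversarially achievable, then also $8\varepsilon_g\ge D_g/\sqrt n$.

*Proof.* Fix a policy that achieves $\varepsilon$. Let $\mathbb P_\theta$ be the law of the interaction under the constant parameter $\theta$, including the policy's random seed. Put $\hat\pi=\frac1n\sum_t\pi_t$.

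**Step 1.** Given $\theta\in\Theta$, take $\pi=\mathbb E_{\theta/2}[\hat\pi]$. Then $\Delta_\theta(\pi_g)=2\Delta_{\theta/2}(\pi_g)\le2\varepsilon_g$.

**Step 2.** Let $z\in\Theta$ satisfy $n\|z\|_\pi^2\le1$, and set $\theta_\pm=(\theta\pm z)/2\in\Theta$. The chain rule gives
$$\mathrm{KL}(\mathbb P_{\theta/2}\,\|\,\mathbb P_{\theta_\pm})=n\|z\|_\pi^2/8\le1/8 .$$
By Pinsker's inequality, both $\mathbb P_{\theta_\pm}$ are within total variation $1/4$ of $\mathbb P_{\theta/2}$. Hence $\mathbb P_{\theta_+}\wedge\mathbb P_{\theta_-}$ has mass at least $1/2$.

For $a,a'\in\mathcal A_g$, on every outcome,
$$\begin{aligned}\Delta_{\theta_+}(\hat\pi_g)+\Delta_{\theta_-}(\hat\pi_g)&\ge\theta_+(a)+\theta_-(a')-\theta(\hat\pi_g)\\&\ge\tfrac12\big(z(a)-z(a')-\Delta_\theta(a)-\Delta_\theta(a')\big).\end{aligned}$$
The two terms on the left are nonnegative. They have expectation at most $\varepsilon_g$ under $\mathbb P_{\theta_+}$ and $\mathbb P_{\theta_-}$ respectively. Integrating against $\mathbb P_{\theta_+}\wedge\mathbb P_{\theta_-}$ yields
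$$z(a)-z(a')\le\Delta_\theta(a)+\Delta_\theta(a')+8\varepsilon_g. \tag{5}$$
So $\pi$ is a witness for $8\varepsilon$.

**Step 3.** Choose $\theta$ and $a,a'\in\mathcal A_g$ with $\theta(a)-\theta(a')=D_g$. The law of $\pi_1$ does not depend on the environment, and $\Delta_\theta(\pi_{1,g})+\Delta_{-\theta}(\pi_{1,g})=D_g$. Therefore $2n\varepsilon_g\ge D_g$.

In the adversarial case, let $\theta_t=\chi_t\theta$ for independent uniform signs $\chi_t$. The learner's expected reward is zero. Comparing with the better of $a$ and $a'$ and applying Khintchine's inequality gives
$$n\varepsilon_g\ge\tfrac12D_g\,\mathbb E\Big|\sum_t\chi_t\Big|\ge D_g\sqrt{n/8}.\qquad\blacksquare$$

### 5.2 Upper bound achieved by groupwise IDS

A witness learns about an action with gap $\Delta$ only to accuracy $\Delta$, which is too coarse for (1). The remedy is to also use witnesses for shrunken copies of the parameter, under which that action is nearly optimal.

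**Lemma 5.3 (Bound on the information ratio).** Let $\varepsilon$ be sustainable, with $\varepsilon_g\ge D_g/\sqrt n$ for all $g$. For every $\gamma\ge1$ and $\bar\theta\in\Theta$, there is a design $\pi$ such that, for all $g$, $a\in\mathcal A_g$ and $z\in2\Theta$,
$$\frac{(\bar\theta+z)(a)-(\bar\theta+z)(\pi_g)}{\varepsilon_g}\le14\gamma L+\frac{4n\|z\|_\pi^2}{\gamma}.$$

Appendix B gives the proof, which mixes the witnesses for $\bar\theta/(2^j\gamma)$ with weights proportional to $2^{-j}$.

**Theorem 5.4 (Regret bound for groupwise IDS).** Let $\sigma$ be any number such that $\varepsilon=\sigma b$ is sustainable and $\varepsilon_g\ge D_g/\sqrt n$ for all $g$. In every adversarial environment, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}_g\le1728\sqrt{HL}\;nw_g\varepsilon_g\qquad\text{for all }g.$$

*Proof.* If $H>n$, the claim follows from $\mathrm{Reg}_g\le nw_gD_g\le\sqrt n\,nw_g\varepsilon_g$. Otherwise set $\gamma=\sqrt{H/L}$ and $\eta^*=\gamma/(144n\sigma)$. The normalization of $b$ gives $\sigma\ge1/\sqrt n$, so $\eta^*\le\sqrt\alpha/144$. Multiplying the inequality of Lemma 5.3 by $\gamma/(144n)$ gives (1). Now apply Theorem 4.3. ∎

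With $\delta=1/n$, the failure event adds at most $w_gD_g\le nw_g\varepsilon_g$ to the expected regret. Theorems 5.2 and 5.4 therefore characterize the adversarially achievable profiles up to a factor $O(\sqrt{\log(kn)\log n})$.

**Corollary 5.5.** Let $B=1$. If $\varepsilon$ is stochastically achievable, then $C\sqrt{\log(kn)\log n}\;\varepsilon$ is adversarially achievable, where $C$ is an absolute constant.

*Proof.* The profile $8\varepsilon$ is sustainable. Since $\sum_gw_g=1$, every $z\in\Theta/\sqrt n$ satisfies $n\|z\|_\pi^2\le1$ for every $\pi$. Condition (4) at $\theta=0$ then gives $8\varepsilon_g\ge D_g/\sqrt n$. Apply Theorem 5.4 with $b\propto\varepsilon$. ∎

## 6 Stochastic Grouped Bandits

When many users arrive in each round, stochastic regret can be far below the adversarial floor $w_gD_g\sqrt n$. A phased algorithm covers this range.

### 6.1 Upper bound achieved by phased designs

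**Algorithm 2.** Start with $\bar\theta=0$, $\tau=n$ and $\sigma=1/n$. Write $\varepsilon=\sigma b$ and $\lambda=96\tau$. For $a,a'\in\mathcal A_g$, with $e_a$ the standard basis vectors, put
$$\bar\omega_{aa'}=\frac{\Delta_{\bar\theta}(a)+\Delta_{\bar\theta}(a')}{\lambda}+\varepsilon_g,\qquad x_{aa'}=\frac{\tau(e_a-e_{a'})}{3n\bar\omega_{aa'}}.$$
Repeat the following until the horizon is reached.

1. Find a design $\pi$ and vectors $|u_{aa'}|\le p_\pi$ such that, for all $g$ and $a,a'\in\mathcal A_g$,
$$\Delta_{\bar\theta}(\pi_g)\le\lambda\varepsilon_g,\qquad 2\|x_{aa'}-u_{aa'}\|_\Theta+3v_\pi(u_{aa'})\le\tau^2/n. \tag{6}$$
If there is no solution, double $\sigma$ and try again.
2. Play $\pi$ for $\lceil Hn/\tau^2\rceil$ rounds. Let $\bar S_{aa'}$ be the average of $S_t(u_{aa'})$ over these rounds.
3. Replace $\bar\theta$ by any $\theta'\in\Theta$ with $|\bar S_{aa'}-\langle x_{aa'},\theta'\rangle|\le2\tau^2/n$ for all pairs, or by zero if none exists. Halve $\tau$.

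**Theorem 6.1.** Let $\varepsilon^*=\sigma^*b$ be sustainable, with $\varepsilon^*_g\ge D_g/n$ for all $g$. In every stochastic environment, with probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{Reg}_g\le3840\sqrt H\;nw_g\varepsilon_g^*\qquad\text{for all }g.$$

The proof is in Appendix C.1.

### 6.2 The min-max regret

Let $R^\circ$ be the infimum of those $R$ for which $(R/(nw_g))_g$ is sustainable, and let $\bar D=\max_gw_gD_g$. Theorems 5.2, 5.4 and 6.1, with $\delta=1/n$ and $b_g\propto1/w_g$, give the following.

**Corollary 6.2.** There is an absolute constant $C$ such that, for every problem of Section 3,
$$\frac18\le\frac{R^*_{\rm sto}}{\max\{R^\circ,\bar D\}}\le C\sqrt{\log(kn)},\qquad \frac18\le\frac{R^*_{\rm adv}}{\max\{R^\circ,\bar D\sqrt n\}}\le C\sqrt{\log(kn)\log n}.$$
The upper bounds also hold for $\mathbb E[\max_g\mathrm{Reg}_g]$.

Up to logarithms, an adversary therefore adds only $\bar D\sqrt n$, a cost that is unavoidable even with full information.

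## 7 Practical Algorithm

The definition of $R^\circ$ involves a search over all $\theta\in\Theta$. Neither algorithm performs this search or needs to know $R^\circ$.

The function $v_\pi(u)$ is jointly convex in $(\pi,u)$. Minimizing (2) is therefore a convex program in $O(k^2)$ variables, in which $\Theta$ appears only through its support function. When $\Theta$ is a linear image of an ellipsoid or of an explicitly given polytope, it is a second-order cone program of polynomial size. This covers independent arms and the standard linear bandit models. Only accuracy $\alpha/2$ is required, so each round takes polynomial time.

The profile $b$ is always sustainable, since $b_g\ge D_g$. Consequently, Algorithm 1 halves its rate only $O(\log n)$ times, and Algorithm 2 solves only $O(\log n)$ convex feasibility problems.

## 8 Discussion and Future Work

One design condition determines, up to logarithmic factors, how the cost of exploration can be divided among groups. Pooling information across groups, while taking a single group and action as the learning target, attains that division even against an adversary.

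Our results assume finite action sets, known arrival rates and a symmetric reward class. We do not know whether the additional $\sqrt{\log n}$ in Theorem 5.4 is necessary. Another open direction is to let each group consist of many contexts that share one regret budget.

## A General Results

### A.1 Two lemmas on scores

**Lemma A.1.** Let $u$ be chosen before the arrivals of round $t$, with $|u|\le p_{\pi_t}$. Conditionally on the past, $\pi_t$, $u$ and $\theta_t$,
$$\mathbb E\,e^{\pm S_t(u)}\le\exp\big(\pm\langle u,\theta_t\rangle+3v_{\pi_t}(u)\big).$$

*Proof.* Condition on the action $a$ in one slot, and put $f=u(a)/p_{\pi_t}(a)\in[-1,1]$. Since $e^x\le1+x+x^2$ for $x\le3/2$,
$$\mathbb E\,e^{\pm fY}\le e^{\pm f\theta_t(a)+f^2/2}\le1\pm f\theta_t(a)+3f^2.$$
Average over the action, use $1+x\le e^x$, and multiply over the independent slots. The claim follows from $\sum_i\mathbb P(A_{t,i}=a)=p_{\pi_t}(a)$. ∎

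**Lemma A.2.** Let $0<\kappa\le1/4$, and suppose that $\langle x,z\rangle\le\beta+\kappa\|z\|_\pi^2$ for all $z\in2\Theta$. Then some $u$ with $|u|\le p_\pi$ satisfies
$$2\|x-u\|_\Theta+\frac{v_\pi(u)}{4\kappa}\le\beta .$$

*Proof.* Let $z^*$ maximize $\langle x,z\rangle-\kappa\|z\|_\pi^2$ over $2\Theta$, and set $u(a)=2\kappa p_\pi(a)z^*(a)$. Then $|u|\le4\kappa p_\pi\le p_\pi$ and $v_\pi(u)=4\kappa^2\|z^*\|_\pi^2$. By first-order optimality, $z^*$ also maximizes $\langle x-u,z\rangle$ over $2\Theta$. Hence
$$2\|x-u\|_\Theta=\langle x,z^*\rangle-2\kappa\|z^*\|_\pi^2\le\beta-\kappa\|z^*\|_\pi^2 .\qquad\blacksquare$$

### A.2 Proof of Theorem 4.3

**Step 1: The program has small value.** We show that $\min\Psi_{q,\eta}\le\alpha/4$ for every $q$ and every $\eta\le\eta^*$.

Write the first maximum in (2) as a maximum over distributions $\nu$ on $\mathcal A$ and vectors $y_a=\nu(a)\theta_a$ with $\theta_a\in\Theta$. The triples $(\nu,y,\bar\theta)$ form a compact convex set, and the objective is affine in them. The feasible triples $(\pi,c,u)$ also form a compact convex set, on which the objective is convex and continuous. Continuity where $p_\pi$ vanishes follows from $|u_a|\le p_\pi$.

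By the minimax theorem, it suffices to fix $\nu$, $(\theta_a)$ and $\bar\theta$ and find a feasible triple with $\sum_aT_a\le\alpha/4$. Here $v_a=v_\pi(u_a)$ and
$$T_a=\nu(a)\big[r_a^\eta(\pi,\theta_a)-c_a-\langle u_a,\theta_a\rangle+3v_a\big]+q(a)\big[c_a+\langle u_a,\bar\theta\rangle+3v_a+s_a^2\big].$$

Take the design $\pi$ that (1) provides for $\bar\theta$ and $\eta^*$. The right side of (1) is nonnegative, so (1) also holds for $\eta$. Write $r_a^\eta(\pi,\cdot)=\langle x_a,\cdot\rangle$. Since $b_g\ge D_g$, we have $\|x_a\|_\Theta\le\eta\le\sqrt\alpha/144$. Recall that $\alpha\le1$.

*Case $\nu(a)<q(a)/2$.* Take $u_a=0$ and $c_a=-1/4$. Then $s_a=1/4$ and
$$T_a\le q(a)\Big[\tfrac12\big(\tfrac1{144}+\tfrac14\big)-\tfrac14+\tfrac1{16}\Big]\le0 .$$

*Case $\nu(a)\ge q(a)/2$.* By (1) and Lemma A.2 with $\kappa=1/36$, there is $|u_a|\le p_\pi$ with
$$2\|x_a-u_a\|_\Theta+9v_a\le\alpha/9-\langle x_a,\bar\theta\rangle. \tag{7}$$
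Set $c_a=-\langle u_a,\bar\theta\rangle$. This choice is feasible, because
$$s_a\le2\|x_a\|_\Theta+2\|x_a-u_a\|_\Theta+3v_a\le3\|x_a\|_\Theta+\alpha/9\le\sqrt\alpha/4 .$$
Using $q(a)\le2\nu(a)$, then $\theta_a-\bar\theta\in2\Theta$ and (7), we get
$$T_a\le\nu(a)\big[\langle x_a,\bar\theta\rangle+\langle x_a-u_a,\theta_a-\bar\theta\rangle+9v_a+2s_a^2\big]\le\nu(a)\Big(\frac\alpha9+\frac\alpha8\Big).$$

Summing over $a$ proves the claim. In particular, the algorithm never halves a rate $\eta\le\eta^*$, so every rate it uses exceeds $\eta^*/2$.

**Step 2: Regret in one epoch.** An epoch is a maximal run of rounds played with the same $\eta$. Whether a round starts a new epoch is decided before that round is played.

Let $U_t$ and $V_t$ be the two maxima in (2) at the chosen triple, so that $U_t+V_t\le\alpha$. Let $Z_{t,a}=c_a+S_t(u_a)$ be the score in round $t$. Lemma A.1, together with $e^x\le1+x+x^2$ for $|x|\le s_a\le1$, gives the conditional bounds
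$$\mathbb E\exp\big(r_a^\eta(\pi_t,\theta_t)-Z_{t,a}\big)\le e^{U_t},\qquad \mathbb E\sum_aq(a)e^{Z_{t,a}}\le1+V_t\le e^{V_t}.$$
With sums running over the elapsed rounds of the epoch, the processes
$$\exp\sum_t\big(r_a^\eta(\pi_t,\theta_t)-Z_{t,a}-U_t\big)\qquad\text{and}\qquad\sum_a\exp\sum_t(Z_{t,a}-V_t)$$
are therefore nonnegative supermartingales, starting at $1$ and $k$ respectively. By Ville's inequality, all $k+1$ of them stay below $e^H$ except with probability $2ke^{-H}$. On that event, for every $a$,
$$\sum_tr_a^\eta(\pi_t,\theta_t)\le\sum_t(U_t+V_t)+2H\le3H .$$

**Step 3: Summing over epochs.** There are at most $n$ epochs, and $2kne^{-H}\le\delta$. Their rates are distinct powers of two exceeding $\eta^*/2$, so the reciprocals sum to at most $4/\eta^*$. Multiply the last display by $w_gb_g/\eta$ and sum over epochs, keeping $a\in\mathcal A_g$ fixed. This gives $\mathrm{Reg}_g\le12Hw_gb_g/\eta^*$. ∎

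## B Adversarial Grouped Bandits

### Proof of Lemma 5.3

Write $\Delta=\Delta_{\bar\theta}$. For $j=1,\dots,L$, let $\pi^j$ be a witness for $\bar\theta/(2^j\gamma)\in\Theta$. Define
$$\pi=\sum_{j=1}^L\beta_j\pi^j,\qquad\beta_j=\frac{2^{-j}}{1-2^{-L}}\in[2^{-j},2^{1-j}].$$
Fix a group $g$, an action $a^*\in\mathcal A_g$ with $\Delta(a^*)=0$, and $z\in2\Theta$. Put $I=n\|z\|_\pi^2$.

**Step 1: The cost of the mixture.** By (4), $\Delta(\pi_g^j)\le2^j\gamma\varepsilon_g$. Hence
$$\Delta(\pi_g)\le2\gamma L\varepsilon_g. \tag{8}$$

**Step 2: The information in the mixture.** For $a\in\mathcal A_g$, let $j\ge1$ be the least index with $2^j\gamma\varepsilon_g\ge\Delta(a)$. We have $j\le L$, since $2^L\varepsilon_g\ge D_g$. Minimality gives
$$2^{j-1}\gamma\varepsilon_g\le\Delta(a)+\gamma\varepsilon_g .$$
By (4), $\omega_{\pi^j}(a,a^*)\le\Delta(a)/(2^j\gamma)+\varepsilon_g\le2\varepsilon_g$. Also $n\|z\|_{\pi^j}^2\le2^jI$. Inequality (3) and the AM-GM inequality now yield
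$$\begin{aligned}|z(a)-z(a^*)|&\le4\varepsilon_g+2\varepsilon_g\sqrt{2^jI}\\&\le4\varepsilon_g+2^{j-1}\gamma\varepsilon_g+2\varepsilon_gI/\gamma\\&\le\Delta(a)+\varepsilon_g(5\gamma+2I/\gamma).\end{aligned}\tag{9}$$

**Step 3: Combining the bounds.** The numerator in the lemma equals
$$\Delta(\pi_g)-\Delta(a)+\big(z(a)-z(a^*)\big)+\big(z(a^*)-z(\pi_g)\big).$$
Apply (9) to the first bracket, and its average under $\pi_g$ to the second. The terms $\Delta(a)$ cancel. By (8), what remains is at most
$$2\Delta(\pi_g)+\varepsilon_g(10\gamma+4I/\gamma)\le\varepsilon_g(14\gamma L+4I/\gamma).\qquad\blacksquare$$

## C Stochastic Grouped Bandits

### C.1 Proof of Theorem 6.1

**Step 1: Feasibility.** A phase with $\tau\le\sqrt H$ lasts until the horizon. Since $H\ge4$, every phase has $\tau\ge1$.

Suppose that $\sigma\ge\sigma^*$, and let $\pi$ be a witness for $\bar\theta/\lambda$ at the profile $\varepsilon=\sigma b$. It satisfies the first constraint of (6), and $\omega_\pi(a,a')\le\bar\omega_{aa'}$. By (3), for $z\in2\Theta$,
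$$\langle x_{aa'},z\rangle\le\frac\tau{3n}\Big(2+\tau+\frac{n\|z\|_\pi^2}{4\tau}\Big)\le\frac{\tau^2}n+\frac{\|z\|_\pi^2}{12}.$$
Lemma A.2 with $\kappa=1/12$ supplies the vectors $u_{aa'}$. Thus $\sigma$ is doubled only when $\sigma<\sigma^*$. Its initial value is $1/n\le\sigma^*$, so $\sigma\le2\sigma^*$ throughout.

**Step 2: Concentration.** Let $\theta$ be the true parameter, and consider a completed phase of length $\ell\ge Hn/\tau^2$. By Lemma A.1 and Markov's inequality, with probability at least $1-2e^{-H}$,
$$|\bar S_{aa'}-\langle x_{aa'},\theta\rangle|\le\|x_{aa'}-u_{aa'}\|_\Theta+3v_\pi(u_{aa'})+H/\ell\le2\tau^2/n .$$
This holds for all pairs and all completed phases with probability at least $1-2k^2ne^{-H}\ge1-\delta$. We work on that event.

**Step 3: The estimated gaps.** Fix an optimal action $a_g^*$ for $\theta$ in each group. We claim that in every phase, for $a\in\mathcal A_g$,
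$$|(\bar\theta-\theta)(a)-(\bar\theta-\theta)(a_g^*)|\le\Delta_\theta(a)/2+\lambda\varepsilon_g. \tag{10}$$
Initially this holds because $\lambda\varepsilon_g=96b_g\ge D_g$. Doubling $\sigma$ preserves it. Inequality (10) implies
$$\Delta_{\bar\theta}(a_g^*)\le\lambda\varepsilon_g,\qquad \tfrac12\Delta_\theta(a)-\lambda\varepsilon_g\le\Delta_{\bar\theta}(a)\le\tfrac32\Delta_\theta(a)+2\lambda\varepsilon_g. \tag{11}$$

By Step 2, the next estimate $\theta'$ exists and satisfies $|\langle x_{aa'},\theta'-\theta\rangle|\le4\tau^2/n$. Taking $a'=a_g^*$ and using (11),
$$\begin{aligned}|(\theta'-\theta)(a)-(\theta'-\theta)(a_g^*)|&\le12\tau\bar\omega_{aa_g^*}=\tfrac18\big(\Delta_{\bar\theta}(a)+\Delta_{\bar\theta}(a_g^*)+\lambda\varepsilon_g\big)\\&\le\tfrac3{16}\Delta_\theta(a)+\tfrac12\lambda\varepsilon_g .\end{aligned}$$
Since $\lambda$ is halved, this proves (10) for the next phase.

**Step 4: Regret.** By (6) and (11), the design of each phase satisfies $\Delta_\theta(\pi_g)\le4\lambda\varepsilon_g\le768\tau\varepsilon_g^*$. A phase lasts at most $\min\{n,Hn/\tau^2\}+1$ rounds. Summing the geometric series over $\tau=n,n/2,\dots$ gives
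$$\mathrm{Reg}_g\le768w_g\varepsilon_g^*\sum_\tau\big(n\min\{\tau,H/\tau\}+\tau\big)\le768\,nw_g\varepsilon_g^*(4\sqrt H+2).$$
The theorem follows from $\sqrt H\ge2$. ∎

### C.2 Proof of Proposition 4.2

(a) Under $\theta^0$, arms $1,\dots,K$ are pulled $n+2T$ times in expectation. One of them, say $a$, is therefore pulled at most $(n+2T)/K$ times in expectation. Let $z$ equal $\min\{1,\sqrt{K/(n+2T)}\}$ on all copies of this arm, and zero elsewhere. Then $n\|z\|_\pi^2\le1$ for $\pi=\mathbb E_{\theta^0}[\hat\pi]$.

The derivation of (5) uses only the guarantee of the group concerned. Apply it to group 1, with $\theta=2\theta^0$ and any $a'\ne a$ in $\mathcal A_1$. Both gaps vanish, so $8\varepsilon_1\ge z(a)$.

(b) If every group has worst-case regret at most $R$, then $T\le mR$. Part (a) then gives $R=\Omega(\rho)$. Since $\bar D=2$, Corollary 6.2 reduces the claim to showing $R^\circ=O(\rho)$. We exhibit three sustainable constant profiles.

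- The profile $\varepsilon=2$ is sustainable, since all gaps are at most 2.
- For $K\le n$, running MOSS separately in each group gives regret $O(\sqrt{Kn})$ (Lattimore and Szepesvári, 2020a, Theorem 9.1). By Theorem 5.2, some $\varepsilon=O(\sqrt{K/n})$ is sustainable.
- For $\varepsilon\le2$, let every group play a best arm, except that each helper spreads probability $\varepsilon/2$ uniformly over the $K+1$ arms. Each group's cost is at most $\varepsilon$, and $\omega_\pi\le2\sqrt{2(K+1)/(nm\varepsilon)}$. This design is a witness whenever $\varepsilon^3\ge8(K+1)/(nm)$.

Taking the smallest of the three completes the proof. ∎
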